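# Minimax Classification with 0-1 Loss and Few Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) with threshold features are learned from the joint statistics of the label with each separate attribute. This paper determines how many attributes such a classifier must depend on. With $K$ labels and expectation point estimates, the number needed to attain the minimax risk is exactly $2^K-K-1$ in the worst case, and it is still of order $2^K$ for binary attributes. If an excess risk $\varepsilon$ is tolerated and the thresholds split each attribute into at most $q$ cells, the number is $\Theta(K^{\min\{q,\lceil 1/\varepsilon\rceil\}})$, with constants that depend only on $\varepsilon$. These results also give finite-sample generalization bounds that grow only logarithmically with the number of available attributes.

## 1 Introduction

Minimax risk classifiers (MRCs), introduced by Mazuelas, Zanoni, and Pérez [1] and extended in [2], have the smallest worst-case error probability over the distributions that agree with expectation estimates of a feature mapping. The feature mapping used in [1] compares single attributes with thresholds. It describes how each attribute is related to the label, and leaves the dependence among attributes to the adversary. Related classifiers based on low-order marginals appear in [3, 4].

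The adversary can make attributes redundant, so it is natural to ask how many of them an MRC needs. Existing algorithms select features for MRCs by exploiting the L1 penalty that interval estimates induce [5, 6], but their guarantees do not bound the selection in terms of the number of labels. The closest result is due to de Oliveira, Ishii, and Lin [7], who study decisions based on information sources with unknown correlation. They prove that one source suffices with two states and two actions. In general, they bound the number of sources by a quantity that depends only on the decision problem, and that equals $2^K-K-1$ for 0-1 loss with $K$ labels. To our knowledge, it was not known whether this bound is tight for $K\ge3$, or how many attributes a near-optimal rule requires.

This paper answers both questions. Its contributions are the following.

- A tradeoff between the number of attributes and the worst-case risk, for point and interval estimates (Theorem 1 in Section 2).
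- Problems in which every minimax rule depends on $2^K-K-1$ attributes, and problems with binary attributes in which it depends on at least $2^{K-3}$ (Theorem 2 in Section 3).
- Upper and lower bounds of the same order in $K$ for the number of attributes needed to approximate the minimax risk, for every tolerance and every number of thresholds (Theorem 3 in Section 3).
- Generalization bounds with logarithmic dependence on the number of attributes (Theorem 4 in Section 3).

The remarks after each theorem relate it to earlier work, and Section 4 gives an example.

*Notation:* $\mathbb I\{\cdot\}$ is the indicator function, $(\cdot)_+$ is the positive part, and $\preceq$ is the component-wise order. Distributions and rules are written $\mathrm p$ and $\mathrm h$. A function of labels is extended to sets of labels by summation, so that $g(\mathcal C)=\sum_{y\in\mathcal C}g(y)$ and $f(v,\mathcal C)=\sum_{y\in\mathcal C}f(v,y)$.

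## 2 Minimax-risk classification with few attributes

This section defines the number of attributes needed, and then bounds it regardless of the number available.

### 2.1 Problem formulation

Labels belong to $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Instances $x=(x^{(1)},\dots,x^{(D)})$ belong to a finite product set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_D$. As in Section 5 of [1], the feature mapping $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ has components

$$\mathbb I\{y=i\}\qquad\text{and}\qquad \mathbb I\{x^{(d_j)}\le \mathrm{Th}_j\}\,\mathbb I\{y=i\}.$$

Each attribute has at most $q-1$ thresholds, which split it into at most $q$ cells, with $q\ge 2$. We identify $\mathcal X_d$ with its set of nonempty cells. This changes none of the minimax risks below, since the adversary can use a single value in each cell.

A rule assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$, and its expected 0-1 loss is $\ell(\mathrm h,\mathrm p)=1-\mathbb E_{\mathrm p}\{\mathrm h(y|x)\}$. The uncertainty set, always assumed nonempty, and the minimax risk are

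$$\mathcal U^{\mathbf a,\mathbf b}=\{\mathrm p:\ \mathbf a\preceq\mathbb E_{\mathrm p}\{\Phi\}\preceq\mathbf b\},\qquad R^{\mathbf a,\mathbf b}=\min_{\mathrm h}\max_{\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}}\ell(\mathrm h,\mathrm p).$$

An MRC $\mathrm h^{\mathbf a,\mathbf b}$ is a rule that attains this minimum. For point estimates $\mathbf a=\mathbf b=\mathbb E_{\mathrm p^*}\{\Phi\}$, the uncertainty set consists of the distributions that give every pair $(x^{(d)},y)$ the same law as $\mathrm p^*$ does.

For $\mathcal S\subseteq\{1,\dots,D\}$, let $R^{\mathbf a,\mathbf b}_{\mathcal S}$ be the same minimum taken over all rules, possibly randomized, that depend only on the attributes in $\mathcal S$. Superscripts are omitted when the estimates are clear.

We define $N(K,q,\varepsilon)$ as the smallest integer with the following property. For every $D$, every feature mapping as above, and every point estimate, some set $\mathcal S$ satisfies

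$$|\mathcal S|\le N(K,q,\varepsilon)\qquad\text{and}\qquad R_{\mathcal S}\le R+\varepsilon .$$

### 2.2 Learning MRCs with few attributes

The first result trades attributes for worst-case risk.

**Theorem 1.** Let $2\le k\le K$ and $B_k=\sum_{j=2}^k\binom Kj$. There is a set $\mathcal S$, with $|\mathcal S|\le B_k$ for point estimates and $|\mathcal S|\le B_k+K-1$ for interval estimates, such that

$$R_{\mathcal S}\le\min\Big\{\frac{k}{k-1}\,R,\ \ R+\frac1k\Big\}.$$

For $k=K$, the set can be chosen so that $R_{\mathcal S}=R$.

*Proof.* Deferred to Appendix B.

The set $\mathcal S$ is the support of a vertex solution of a linear program that reweights the attributes of an MRC. For point estimates and $k=K$, the statement is the 0-1 case of the bound in [7]. That bound counts non-degenerate extremal beliefs, which here are the uniform distributions on sets of at least two labels. The other cases allow for interval estimates and for approximation. For instance, with two labels some MRC depends on at most two attributes, whatever the intervals. With point estimates, $\binom K2$ attributes always give a worst-case risk of at most $2R$.

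The results in this paper concern exact MRCs, to which the guarantees in [1] refer. The experiments in [1] enforce the constraints of the learning problem only at the training instances. That approximation replaces $\mathcal X$ by a set that need not be a product, and it is not covered here.

## 3 Number of attributes and performance guarantees

This section treats the exact minimax risk, then its approximation, and finally the consequences for generalization.

### 3.1 Tight bounds for the exact minimax risk

**Theorem 2.** For all $K,q\ge2$,

$$2^{K-3}\le N(K,q,0)\le 2^K-K-1 .$$

If $q\ge K+1$, then $N(K,q,0)=2^K-K-1$.

*Proof.* Deferred to Appendix C.

The bound in [7] is therefore attained by 0-1 loss for every number of labels. One attribute suffices for two labels, while three, four, and ten labels can require $4$, $11$, and $1013$ attributes. Allowing only one threshold per attribute reduces the worst case by a factor of at most $8$.

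The examples draw the label uniformly from a hidden random set of labels. Distributions of this form correspond to the extremal beliefs in [7] and to the dual linear program in [5]. The new step is to design attributes with so many ties that complementary slackness forces every attribute to have a nonzero weight.

### 3.2 Tight bounds for the approximate minimax risk

**Theorem 3.** For every $\varepsilon\in(0,1)$ there are positive constants $c_\varepsilon$, $C_\varepsilon$, and $K_\varepsilon$ such that, for all $q\ge2$ and $K\ge K_\varepsilon$,

$$c_\varepsilon K^{r}\le N(K,q,\varepsilon)\le C_\varepsilon K^{r},\qquad r=\min\{q,\lceil1/\varepsilon\rceil\}.$$

The upper bound holds for all $K\ge2$, and also for interval estimates.

*Proof.* Deferred to Appendix D.

With unrestricted thresholds, the exponent jumps at the reciprocals of the integers. An excess risk of $1/2$ takes $\Theta(K^2)$ attributes, whereas an excess risk of $0.49$ takes $\Theta(K^3)$. With binary attributes, every fixed tolerance takes $\Theta(K^2)$ attributes, although zero tolerance takes $\Theta(2^K)$. The proof also shows that the factor $k/(k-1)$ in Theorem 1 cannot be replaced by a smaller constant using $o(K^{k+1})$ attributes.

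The lower bound uses the averaging argument familiar from Turán numbers. For $q<\lceil1/\varepsilon\rceil$, the upper bound requires sparsifying a sum of minima of $q$ nonnegative linear functions. Such minima need not be submodular or convex, so the sparsifiers for submodular functions [8] and norms [9] do not apply directly. Two ideas are taken from that literature. The importance of a term is measured on small sets, as is done with pairs of vertices in [8, 10]. Terms are then removed by repeated partial coloring, as in [11]. The additional ingredient is a moment bound for Möbius coefficients (Lemma 4), which avoids the logarithmic factor that sampling with a union bound would leave.

### 3.3 Finite-sample generalization bounds

Let $\boldsymbol\tau_n$ be the average of $\Phi$ over $n$ independent samples from $\mathrm p^*$, let $\boldsymbol\tau_\infty=\mathbb E_{\mathrm p^*}\{\Phi\}$, and let $R(\mathrm h)=\ell(\mathrm h,\mathrm p^*)$. The minimax risk $R^{\boldsymbol\tau_\infty}$ for the point estimate $\boldsymbol\tau_\infty$ is called the smallest minimax risk in [1].

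**Theorem 4.** Let $\delta\in(0,1)$, $\lambda=\sqrt{\log(2m/\delta)/2}$, $\mathbf a_n=\boldsymbol\tau_n-\lambda\mathbf 1/\sqrt n$, and $\mathbf b_n=\boldsymbol\tau_n+\lambda\mathbf 1/\sqrt n$. With probability at least $1-\delta$, for all $\varepsilon\ge0$,

$$R(\mathrm h^{\mathbf a_n,\mathbf b_n})\le R^{\mathbf a_n,\mathbf b_n}\le R^{\boldsymbol\tau_\infty}+\varepsilon+K\big(1+qN(K,q,\varepsilon)\big)\sqrt{\frac{2\log(2m/\delta)}{n}} .$$

*Proof.* Deferred to Appendix E.

Theorem 3 of [1] gives the case $\varepsilon=0$ with $M_\Phi\sqrt m$ in place of $K(1+qN(K,q,0))$, where $M_\Phi$ bounds the norm of solutions of the learning problem. The factor above is explicit and does not depend on $D$, which enters only through the logarithm of $m\le K(1+qD)$.

## 4 Numerical example

The construction for Theorem 2 with three labels can be written in full. The labels are equally likely. For $i=1,2,3$, the binary attribute $x^{(i)}$ equals $1$ with probability $1/2$ if $y=i$, and with probability $1/8$ otherwise. The attribute $x^{(4)}\in\mathcal Y$ equals $y$ with probability $1/12$, and equals each other label with probability $11/24$.

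Let $o(x,y)$ count the attributes that speak against label $y$:

$$o(x,y)=\mathbb I\{x^{(y)}=0\}+\sum_{i\in\mathcal Y\setminus\{y\}}\mathbb I\{x^{(i)}=1\}+\mathbb I\{x^{(4)}=y\}.$$

Appendix C shows that rules with $\mathrm h(y|x)\ge1-o(x,y)/2$ exist and are MRCs. The minimax risk is $\frac12(\frac12+\frac14+\frac1{12})=\frac5{12}$. Each attribute alone gives risk $13/24$, and every rule that ignores one of the four attributes has worst-case risk above $5/12$.

## 5 Conclusion

The number of attributes needed by an MRC with threshold features is exponential in the number of labels for the exact minimax risk. For excess risk $\varepsilon$, it is polynomial of degree $\min\{q,\lceil1/\varepsilon\rceil\}$. Three smaller gaps remain. For $q\le K$, Theorem 2 determines the exact count within a factor of $8$. For interval estimates with unrestricted thresholds, the worst case lies between $2^K-K-1$ and $2^K-2$. Finally, the constants in Theorem 3 have not been optimized.

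## Broader Impact

This work is theoretical. Its bounds can help to decide how many measurements a classifier must collect in order to retain a worst-case guarantee.

# Appendices

## A Auxiliary lemmas

A *score* is a function $s(x,y)=\Phi(x,y)^{\mathrm T}\boldsymbol\mu+\nu$, together with its parameters. Its *value* is

$$V=\mathbf a^{\mathrm T}\boldsymbol\mu_+-\mathbf b^{\mathrm T}(-\boldsymbol\mu)_++\nu,$$

so that $\mathbb E_{\mathrm p}\{s\}\ge V$ for every $\mathrm p\in\mathcal U^{\mathbf a,\mathbf b}$. Grouping the components of $\Phi$ by attribute gives

$$s(x,y)=\theta(y)+\sum_d f_d(x^{(d)},y),\qquad V=\alpha_0+\sum_d\alpha_d .$$

Multiplying the parameters of attribute $d$ by $t\ge0$ multiplies both $f_d$ and $\alpha_d$ by $t$. Since $\mathcal X$ is a product, for nonempty $\mathcal C\subseteq\mathcal Y$ we have

$$F(\mathcal C):=\max_x s(x,\mathcal C)=\theta(\mathcal C)+\sum_d\varphi_d(\mathcal C),\qquad \varphi_d(\mathcal C):=\max_{v\in\mathcal X_d}f_d(v,\mathcal C).$$

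The score is *feasible* if $F(\mathcal C)\le1$ for all nonempty $\mathcal C$. Equivalently, $\sum_y s(x,y)_+\le1$ for all $x$. It is *$k$-feasible* if $F(\mathcal C)\le1$ whenever $1\le|\mathcal C|\le k$. In this notation, Theorem 1 of [1] states that

$$1-R=\max\{V:\ s\text{ is feasible}\}.\tag{1}$$

For point estimates given by $\mathrm p^*$, every function $\theta+\sum_df_d$ is a score, and its value is $\mathbb E_{\mathrm p^*}\{s\}$. In this case $R_{\mathcal S}$ is the minimax risk of the problem that has only the attributes in $\mathcal S$. Indeed, each distribution in the uncertainty set of that problem can be extended by drawing the other attributes independently given $y$. Therefore, for point estimates,

$$1-R_{\mathcal S}=\max\{\mathbb E_{\mathrm p^*}\{s\}:\ s\text{ is feasible and }f_d=0\text{ for }d\notin\mathcal S\}.\tag{2}$$

**Lemma 1.** Let $s$ be a score with value $V$ that depends only on the attributes in $\mathcal S$. If $s$ is feasible, then $R_{\mathcal S}\le1-V$. If $s$ is $k$-feasible with $k\ge2$, then

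$$R_{\mathcal S}\le\min\Big\{\frac k{k-1}(1-V),\ \ 1-V+\frac1k\Big\}.$$

*Proof.* If $s$ is feasible, some rule that depends only on $\mathcal S$ satisfies $\mathrm h(y|x)\ge s(x,y)_+$. Its loss is at most $1-V$ throughout the uncertainty set.

If $s$ is $k$-feasible, then for each $x$ the set $\mathcal C=\{y:s(x,y)>1/k\}$ has fewer than $k$ elements. If it is nonempty, then

$$\sum_y\big(s(x,y)-1/k\big)_+\le1-|\mathcal C|/k\le(k-1)/k.$$

Hence both $s-1/k$ and $\frac k{k-1}(s-1/k)$ are feasible, and the first statement applies to them. ∎

The next lemma concerns distributions $\mathrm p^*$ of the following form. A random nonempty set $L\subseteq\mathcal Y$ has support $\mathcal L$, and nonempty sets $\mathcal G_d(\mathcal C)\subseteq\mathcal X_d$ are given for $\mathcal C\in\mathcal L$. Conditionally on $L$, the variables $y,x^{(1)},\dots,x^{(D)}$ are independent and uniform on $L,\mathcal G_1(L),\dots,\mathcal G_D(L)$. A feasible score is *tight* if

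$$F(\mathcal C)=1\quad\text{and}\quad f_d(v,\mathcal C)=\varphi_d(\mathcal C)\qquad\text{for all }\mathcal C\in\mathcal L,\text{ all }d,\text{ and all }v\in\mathcal G_d(\mathcal C).$$

**Lemma 2.** Take the point estimates given by such a distribution, and suppose that a tight score exists. Then tight scores attain the maximum in (1). If $R_{\mathcal S}=R$, some tight score has $f_d=0$ for all $d\notin\mathcal S$.

*Proof.* Every feasible score satisfies

$$\mathbb E_{\mathrm p^*}\{s\}=\mathbb E\Big\{\frac{\theta(L)+\sum_df_d(x^{(d)},L)}{|L|}\Big\}\le\mathbb E\Big\{\frac{F(L)}{|L|}\Big\}\le\mathbb E\Big\{\frac1{|L|}\Big\},$$

with equality throughout exactly when it is tight. Both claims follow from (1) and (2). ∎

**Lemma 3.** Let $J\ge2$ be even. The $2^{J-1}$ functions $\boldsymbol\sigma\mapsto|\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma|$ on $\{\pm1\}^J$, for $\boldsymbol\beta\in\{\pm1\}^J$ with $\beta^{(1)}=1$, are linearly independent.

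*Proof.* These functions are all the translates of $|\mathbf 1^{\mathrm T}\boldsymbol\sigma|$ on the group $\{\pm1\}^J$. The dimension of their span is thus the number of nonzero Fourier coefficients of $|\mathbf 1^{\mathrm T}\boldsymbol\sigma|$. The constant coefficient is positive. Since $|t|=\frac2\pi\int_0^\infty(1-\cos tu)u^{-2}\,du$, the coefficient of a character of degree $2j>0$ is

$$(-1)^{j+1}\frac2\pi\int_0^\infty\frac{\sin^{2j}u\,\cos^{J-2j}u}{u^2}\,du .$$

This is nonzero because both exponents are even. There are $2^{J-1}$ characters of even degree. ∎

The last lemma uses the partial coloring theorem of Lovett and Meka [12]. If $\mathbf w_i\in\mathbb R^{J}$ and $\lambda_i\ge0$ are finitely many vectors and numbers with $\sum_i e^{-\lambda_i^2/16}\le J/16$, then some $\mathbf u\in[-1,1]^J$ has at least $J/2$ components equal to $\pm1$ and satisfies $|\mathbf w_i^{\mathrm T}\mathbf u|\le\lambda_i\|\mathbf w_i\|_2$ for all $i$. The statement in [12] gives components arbitrarily close to $\pm1$, and this form follows by compactness.

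**Lemma 4.** For each $k\ge2$ there is a constant $\Gamma_k$ with the following property. For $d=1,\dots,D$, let $c_d:\mathcal X_d\times\mathcal Y\to[0,\infty)$ with $|\mathcal X_d|\le q$, let $\psi_d(\mathcal C)=\min_vc_d(v,\mathcal C)$, and let $\mathbf r_d\in\mathbb R^{K+1}$. For every $\eta\in(0,1)$ there are weights $t_d\ge0$, at most $\Gamma_kK^q/\eta^2$ of them nonzero, such that

$$\sum_dt_d\mathbf r_d=\sum_d\mathbf r_d\qquad\text{and}\qquad\sum_dt_d\psi_d(\mathcal C)\ge(1-\eta)\sum_d\psi_d(\mathcal C)\quad\text{whenever }|\mathcal C|\le k .$$

*Proof.* Put $M=K^q$ and $\Psi=\sum_d\psi_d$. The functions $\psi_d$ and $\Psi$ are nondecreasing and vanish on the empty set. The first three steps remove an eighth of the terms when $D\ge64M$, and the fourth iterates. Ratios $0/0$ are taken to be $0$.

*Step 1: terms of small importance.* Let $\mathfrak B$ be the family of nonempty sets of at most $q$ labels, so that $|\mathfrak B|\le M$. For $\mathcal B\in\mathfrak B$, let $z_{\mathcal B}(d)=\psi_d(\mathcal B)/\Psi(\mathcal B)$. Since $\sum_dz_{\mathcal B}(d)\le1$, the set

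$$\mathcal J=\Big\{d:\ \sum_{\mathcal B\in\mathfrak B}z_{\mathcal B}(d)\le\rho\Big\},\qquad\rho=\frac{2M}D,$$

has at least $D/2$ elements. Norms and inner products below are Euclidean and taken over $d\in\mathcal J$. For every $\mathcal B\in\mathfrak B$,

$$\sum_{\mathcal B'\in\mathfrak B}\langle z_{\mathcal B},z_{\mathcal B'}\rangle\le\rho.\tag{3}$$

*Step 2: Möbius coefficients.* For $1\le|\mathcal A|\le k$, define

$$w_{\mathcal A}(d)=\frac1{\Psi(\mathcal A)}\sum_{\mathcal E\subseteq\mathcal A}(-1)^{|\mathcal A\setminus\mathcal E|}\psi_d(\mathcal E).$$

The sum vanishes if $\Psi(\mathcal A)=0$. Möbius inversion gives, for $|\mathcal C|\le k$,

$$\psi_d(\mathcal C)=\sum_{\emptyset\ne\mathcal A\subseteq\mathcal C}\Psi(\mathcal A)\,w_{\mathcal A}(d).\tag{4}$$

Fix $d$ and $y\in\mathcal A$. The sum that defines $w_{\mathcal A}(d)$ is a signed sum of at most $2^k$ increments

$$\Delta=\psi_d(\mathcal E)-\psi_d(\mathcal E\setminus\{y\})\ge0,\qquad y\in\mathcal E\subseteq\mathcal A.$$

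If $v_0$ attains the minimum in $\psi_d(\mathcal E\setminus\{y\})$, then $\Delta\le c_d(v_0,y)$. For each $v\ne v_0$, some $y_v\in\mathcal E$ satisfies $\Delta\le\psi_d(\mathcal E)\le k\,c_d(v,y_v)$. Hence the set $\mathcal B=\{y\}\cup\{y_v:v\ne v_0\}$ belongs to $\mathfrak B$ and satisfies $\Delta\le k\psi_d(\mathcal B)$. Since $\Psi(\mathcal B)\le\Psi(\mathcal A)$,

$$|w_{\mathcal A}(d)|\le k2^k\max\{z_{\mathcal B}(d):\ \mathcal B\in\mathfrak B,\ y\in\mathcal B\subseteq\mathcal A\}.$$

Choose a maximizer for each $y\in\mathcal A$, repeating sets if $|\mathcal A|<k$. This gives a tuple $(\mathcal B_1,\dots,\mathcal B_k)\in\mathfrak B^k$, which depends on $d$, with union $\mathcal A$ and with $|w_{\mathcal A}(d)|\le k2^k\min_iz_{\mathcal B_i}(d)$. At most $2^{k^2}$ tuples have union $\mathcal A$. With $\kappa=k^24^k2^{k^2}$, it follows that

$$\|w_{\mathcal A}\|^2\le\kappa\max_{\mathcal B_1\cup\dots\cup\mathcal B_k=\mathcal A}\big\|\min_iz_{\mathcal B_i}\big\|^2 .$$

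For each $j$ we have $\|\min_iz_{\mathcal B_i}\|^2\le\langle z_{\mathcal B_1},z_{\mathcal B_j}\rangle$, and a tuple determines its union. Therefore (3) gives

$$\sum_{\mathcal A}\|w_{\mathcal A}\|^{2k}\le\kappa^k\sum_{\mathcal B_1,\dots,\mathcal B_k}\ \prod_{j=1}^k\langle z_{\mathcal B_1},z_{\mathcal B_j}\rangle\le M(\kappa\rho)^k.\tag{5}$$

*Step 3: partial coloring.* Let $\zeta^2=16k\kappa\rho$. Give each nonzero vector $w_{\mathcal A}\in\mathbb R^{\mathcal J}$ the threshold $\lambda_{\mathcal A}=\zeta/\|w_{\mathcal A}\|$. By (5) and the inequality $e^{-u}\le(k/u)^k$,

$$\sum_{\mathcal A}e^{-\lambda_{\mathcal A}^2/16}\le\Big(\frac{16k}{\zeta^2}\Big)^k\sum_{\mathcal A}\|w_{\mathcal A}\|^{2k}\le M.$$

Give threshold $0$ to the $K+1\le M$ vectors formed by the components of $(\mathbf r_d)_{d\in\mathcal J}$. The total sum is at most $2M\le|\mathcal J|/16$, so the partial coloring theorem provides a vector $\mathbf u$. After a change of sign if necessary, at least $D/8$ of its components equal $-1$.

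Set $t_d=1+u^{(d)}$ on $\mathcal J$ and $t_d=1$ elsewhere. These weights preserve $\sum_d\mathbf r_d$. By (4), they change each $\Psi(\mathcal C)$ with $|\mathcal C|\le k$ by at most

$$2^k\zeta\,\Psi(\mathcal C)=2^k\sqrt{32k\kappa M/D}\ \Psi(\mathcal C).$$

*Step 4: iteration.* Absorb the weights into $c_d$ and $\mathbf r_d$, and discard the terms with zero weight. Repeat while more than $D_0=\Gamma_kM/\eta^2$ terms remain, where $\Gamma_k=2^{13}4^kk\kappa$. Each round multiplies the number of terms by at most $7/8$. The relative errors therefore add up to at most

$$\frac{2^k\sqrt{32k\kappa M/D_0}}{1-\sqrt{7/8}}\le\eta .$$

The products of the weights from all rounds satisfy the statement. ∎

## B Proof of Theorem 1

Take a score that attains (1), and consider the scores $\theta+\xi+\sum_dt_df_d$ with $t_d\ge0$. For interval estimates, $\xi$ is a constant, which gives $e=1$ free variable. For point estimates, $\xi$ is any function of $y$, which gives $e=K$ free variables. In both cases the value is affine in $(\mathbf t,\xi)$. Maximize it subject to $\mathbf t\succeq\mathbf 0$ and

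$$\theta(\mathcal C)+\xi(\mathcal C)+\sum_dt_d\varphi_d(\mathcal C)\le1\qquad\text{for }1\le|\mathcal C|\le k.\tag{6}$$

The point $\mathbf t=\mathbf 1$, $\xi=0$ satisfies these constraints and has value $1-R$. The constraints for singletons bound the score, and hence its value, by $1$. Together with $\mathbf t\succeq\mathbf 0$, they also show that the polyhedron contains no line. The maximum is thus attained at a vertex.

At a vertex at least $D+e$ constraints are active, and (6) consists of $B_k+K$ constraints. Hence at most $B_k+K-e$ of the $t_d$ are nonzero. The resulting score is $k$-feasible and has value at least $1-R$, and it is feasible if $k=K$. Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

The upper bound is Theorem 1 with $k=K$. For $K=2$, a uniform label and one attribute equal to it show that $N(2,q,0)=1$.

For $K\ge3$ we use distributions as in Lemma 2, with any law for $L$ that has the stated support. In each case we exhibit a tight score and show that no tight score has $f_d=0$ for any $d$. By Lemma 2, all the attributes are then needed.

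### C.1 The exact count for $K\ge4$

Let $\mathcal L$ consist of all nonempty sets of labels. There is one attribute for each $\mathcal A\subseteq\mathcal Y$ with $|\mathcal A|\ge2$, which gives $2^K-K-1$ attributes. Each takes values in $\mathcal Y\cup\{*\}$, and

$$\mathcal G_{\mathcal A}(\mathcal C)=\begin{cases}\{*\}&\text{if }\mathcal C=\mathcal A,\\ \mathcal C\cup\{*\}&\text{if }\mathcal C\subset\mathcal A\text{ and }|\mathcal C|=|\mathcal A|-1,\\ \mathcal C&\text{otherwise.}\end{cases}$$

*A tight score exists.* Define

$$f^0_{\mathcal A}(v,y)=\mathbb I\{v=y\}\ \text{ for }v\in\mathcal Y,\qquad f^0_{\mathcal A}(*,y)=\frac{\mathbb I\{y\in\mathcal A\}}{|\mathcal A|-1}-\mathbb I\{y\notin\mathcal A\}.$$

Then $\max_vf^0_{\mathcal A}(v,\mathcal C)=1+\mathbb I\{\mathcal C=\mathcal A\}/(|\mathcal A|-1)$, and every $v\in\mathcal G_{\mathcal A}(\mathcal C)$ attains this maximum. Put $\Lambda=\sum_{\mathcal A}(|\mathcal A|-1)^2>1$, and take

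$$f_{\mathcal A}=\frac{(|\mathcal A|-1)^2}{\Lambda-1}f^0_{\mathcal A},\qquad\theta(y)=-\frac1{\Lambda-1}.$$

For every $\mathcal C$ we get $F(\mathcal C)=(\Lambda+|\mathcal C|-1-|\mathcal C|)/(\Lambda-1)=1$, so this score is tight.

*Every tight score uses every attribute.* Consider any tight score. Fix $\mathcal A$ and distinct labels $u,v$, and let $g=f_{\mathcal A}(u,\cdot)-f_{\mathcal A}(v,\cdot)$. Tightness gives $g(\mathcal C)=0$ for every $\mathcal C\supseteq\{u,v\}$ other than $\mathcal A$.

For a label $w\notin\{u,v\}$, there are $2^{K-3}\ge2$ disjoint pairs $\{\mathcal C,\mathcal C\cup\{w\}\}$ with $u,v\in\mathcal C$ and $w\notin\mathcal C$. One of these pairs avoids $\mathcal A$, so $g(w)=0$. It follows that $g(u)+g(v)=0$. Thus

$$f_{\mathcal A}(u,y)-f_{\mathcal A}(v,y)=c_{uv}\big(\mathbb I\{y=u\}-\mathbb I\{y=v\}\big),\qquad c_{uv}=c_{vu}.\tag{7}$$

Adding (7) around a triangle $u,v,w$ gives $c_{uv}=c_{vw}=c_{wu}$. All these constants therefore share a value $c_{\mathcal A}$, and for some function $\gamma_{\mathcal A}$,

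$$f_{\mathcal A}(v,y)=c_{\mathcal A}\mathbb I\{v=y\}+\gamma_{\mathcal A}(y)\qquad\text{for }v\in\mathcal Y.$$

Tightness now gives $\varphi_{\mathcal A}(\mathcal C)=c_{\mathcal A}+\gamma_{\mathcal A}(\mathcal C)$ for $\mathcal C\ne\mathcal A$. The symbol $*$ is a maximizer at $\mathcal A$ and at each $\mathcal A\setminus\{y\}$ with $y\in\mathcal A$, so

$$\varphi_{\mathcal A}(\mathcal A)=\frac1{|\mathcal A|-1}\sum_{y\in\mathcal A}f_{\mathcal A}(*,\mathcal A\setminus\{y\})=c_{\mathcal A}+\frac{c_{\mathcal A}}{|\mathcal A|-1}+\gamma_{\mathcal A}(\mathcal A).$$

Let $\bar c=\sum_{\mathcal A}c_{\mathcal A}$ and $\gamma=\theta+\sum_{\mathcal A}\gamma_{\mathcal A}$. The equations $F(\{y\})=1$ give $\gamma(y)=1-\bar c$. The equations $F(\mathcal A)=1$ then give

$$c_{\mathcal A}=(|\mathcal A|-1)^2(\bar c-1)\qquad\text{for every }\mathcal A.$$

If some $f_{\mathcal A}$ were zero, then $c_{\mathcal A}=0$ and $\bar c=1$. Every $c_{\mathcal A}$ would then vanish, which contradicts $\bar c=1$.

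### C.2 The exact count for $K=3$

Again let $\mathcal L$ consist of all nonempty sets. Attributes $i=1,2,3$ take values in $\{0,1\}$, and attribute $4$ takes values in $\mathcal Y$. Define

$$f_i^0(0,y)=-\mathbb I\{y=i\},\qquad f_i^0(1,y)=-\mathbb I\{y\ne i\},\qquad f_4^0(v,y)=-\mathbb I\{v=y\}.$$

Let $\mathcal G_d(\mathcal C)$ be the set of maximizers of $f_d^0(\cdot,\mathcal C)$. The maxima are

$$\varphi_i^0(\mathcal C)=-\mathbb I\{i\in\mathcal C,\ |\mathcal C|\ge2\},\qquad\varphi_4^0(\mathcal C)=-\mathbb I\{\mathcal C=\mathcal Y\}.$$

The score with $\theta(y)=1$ and $f_d=f_d^0/2$ is therefore tight. The law $\mathbb P\{L=\mathcal C\}=|\mathcal C|/12$ gives the example in Section 4.

Consider any tight score. For $i\le3$, the function $f_i(1,\cdot)-f_i(0,\cdot)$ sums to zero on both pairs that contain $i$. It is thus a multiple of $f_i^0(1,\cdot)-f_i^0(0,\cdot)$. If $\{u,v,w\}=\mathcal Y$, the function $f_4(u,\cdot)-f_4(v,\cdot)$ sums to zero on $\{w\}$ and on $\mathcal Y$. It thus has the form (7), and the triangle argument applies.

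Hence $f_d(v,y)=c_df_d^0(v,y)+\gamma_d(y)$ for all four attributes. Tightness gives $F=\gamma+\sum_dc_d\varphi_d^0$ with $\gamma=\theta+\sum_d\gamma_d$. The equations $F=1$ give $\gamma(y)=1$ on singletons, $c_i+c_j=1$ on pairs, and $c_1+c_2+c_3+c_4=2$ on $\mathcal Y$. Every $c_d$ therefore equals $1/2$, and no $f_d$ is zero.

### C.3 Binary attributes

Let $K\ge3$ be odd, and put $J=K-1$. Define $\mathbf z(\mathcal C)\in\mathbb R^J$ by

$$z^{(i)}(\mathcal C)=2\,\mathbb I\{i\in\mathcal C\}-\mathbb I\{K\in\mathcal C\}.$$

This vector is additive in $\mathcal C$. For each $\boldsymbol\sigma\in\{\pm1\}^J$, let $\mathcal C_{\boldsymbol\sigma}$ be the set that contains label $K$ and has $\mathbf z(\mathcal C_{\boldsymbol\sigma})=\boldsymbol\sigma$. Let $\mathcal L$ consist of these sets and $\mathcal Y\setminus\{K\}$.

There is one attribute for each $\boldsymbol\beta$ in Lemma 3, which gives $2^{K-2}$ attributes. Each takes values in $\{\pm1\}$, and

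$$\mathcal G_{\boldsymbol\beta}(\mathcal C)=\{v:\ v\,\boldsymbol\beta^{\mathrm T}\mathbf z(\mathcal C)\ge0\}.$$

*A tight score exists.* The sum $H=\sum_{\boldsymbol\beta}|\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma|$ is positive and does not depend on $\boldsymbol\sigma\in\{\pm1\}^J$. By convexity, $\sum_{\boldsymbol\beta}|\boldsymbol\beta^{\mathrm T}\mathbf z|\le H\|\mathbf z\|_\infty$ for all $\mathbf z$. Take $\theta(y)=\mathbb I\{y=K\}/2$ and $f_{\boldsymbol\beta}(v,y)=v\,\boldsymbol\beta^{\mathrm T}\mathbf z(\{y\})/(2H)$. Then

$$F(\mathcal C)=\frac{\mathbb I\{K\in\mathcal C\}}2+\frac1{2H}\sum_{\boldsymbol\beta}|\boldsymbol\beta^{\mathrm T}\mathbf z(\mathcal C)|\le1,$$

with equality on $\mathcal L$. This score is tight.

*Every tight score uses every attribute.* Write a tight score as $f_{\boldsymbol\beta}(v,y)=\gamma_{\boldsymbol\beta}(y)+v\,g_{\boldsymbol\beta}(y)$. With $\gamma=\theta+\sum_{\boldsymbol\beta}\gamma_{\boldsymbol\beta}$, we have $F(\mathcal C)=\gamma(\mathcal C)+\sum_{\boldsymbol\beta}|g_{\boldsymbol\beta}(\mathcal C)|$.

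The function $\boldsymbol\sigma\mapsto g_{\boldsymbol\beta}(\mathcal C_{\boldsymbol\sigma})$ is affine and determines $g_{\boldsymbol\beta}$. By tightness, it vanishes at the sign vectors with $\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma=0$. Since $J$ is even, these vectors affinely span that hyperplane: their differences include $2(\beta^{(i)}\mathbf e_i-\beta^{(j)}\mathbf e_j)$ for all $i\neq j$, where $\mathbf e_i$ are the standard basis vectors. Hence $g_{\boldsymbol\beta}(\mathcal C_{\boldsymbol\sigma})=c_{\boldsymbol\beta}\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma$ for some $c_{\boldsymbol\beta}$, and

$$1=\gamma(\mathcal C_{\boldsymbol\sigma})+\sum_{\boldsymbol\beta}|c_{\boldsymbol\beta}|\,|\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma|\qquad\text{for all }\boldsymbol\sigma.$$

The sum is even in $\boldsymbol\sigma$, so the affine function $\gamma(\mathcal C_{\boldsymbol\sigma})$ is constant. It follows that $\gamma(i)=0$ for $i<K$ and that the sum is constant. Since $\sum_{\boldsymbol\beta}|\boldsymbol\beta^{\mathrm T}\boldsymbol\sigma|=H$ is also constant, Lemma 3 shows that all $|c_{\boldsymbol\beta}|$ are equal. If some $f_{\boldsymbol\beta}$ were zero, every $g_{\boldsymbol\beta}$ would vanish. This would give $F(\mathcal Y\setminus\{K\})=0$, contrary to tightness.

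Therefore $N(K,2,0)\ge2^{K-2}$ for odd $K$. For even $K\ge4$, add a label of probability zero to the example with $K-1$ labels. This changes no $R_{\mathcal S}$ and gives $N(K,2,0)\ge2^{K-3}$. Finally, $N$ is nondecreasing in $q$. ∎

## D Proof of Theorem 3

*Lower bound.* We have $r\ge2$ and $\gamma:=1/(r-1)-\varepsilon>0$. Let the label be uniform. For each set $\mathcal A$ of $r$ labels, take an attribute $x^{(\mathcal A)}$ with values in $\mathcal A$ that, given $y$, is uniform on $\mathcal A\setminus\{y\}$. Each attribute has $r\le q$ values.

For any instance, at most $r-1$ labels fail to appear among its attribute values, because every set of $r$ labels contains one that appears. Under every distribution in the uncertainty set, the true label almost surely does not appear. Choosing uniformly among the labels that do not appear gives

$$1-R\ge\frac1{r-1}.\tag{8}$$

Now let $r\le t\le K$. Draw a uniformly random set $T$ of $t$ labels, and draw $y$ uniformly from $T$. Given $T$ and $y$, draw the attributes independently. The attribute $x^{(\mathcal A)}$ is uniform on $\mathcal A\setminus T$ if this set is nonempty, and uniform on $\mathcal A\setminus\{y\}$ otherwise.

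In this construction $x^{(\mathcal A)}\ne y$. The law of $x^{(\mathcal A)}$ given $y$ is invariant under permutations of $\mathcal A\setminus\{y\}$, so it is uniform on that set. The distribution therefore belongs to the uncertainty set.

Fix a set $\mathcal S$ of attributes. Conditionally on any $T$ that contains no $\mathcal A\in\mathcal S$, the label is uniform on $T$ and independent of the attributes in $\mathcal S$. A rule based on those attributes is then correct with probability at most $1/t$. The union bound gives

$$1-R_{\mathcal S}\le\frac1t+|\mathcal S|\binom tr\Big/\binom Kr\le\frac1t+|\mathcal S|\Big(\frac tK\Big)^r.\tag{9}$$

Take $t=\lceil2/\gamma\rceil\ge r$ and $K\ge t$. If $R_{\mathcal S}\le R+\varepsilon$, then (8) gives $1-R_{\mathcal S}\ge\gamma$, and (9) gives

$$|\mathcal S|\ge\frac\gamma2\Big(\frac Kt\Big)^r.$$

For a given $\varepsilon$ there are finitely many values of $r$, so the constants can be chosen to depend only on $\varepsilon$.

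For the remark on the factor $k/(k-1)$, use the same example with $r=k+1$. Then $R\le(k-1)/k$ by (8), while (9) shows that $R_{\mathcal S}\to1$ as $K\to\infty$ if $|\mathcal S|=o(K^{k+1})$.

*Upper bound.* The estimates may now be intervals. If $r=\lceil1/\varepsilon\rceil$, Theorem 1 with $k=\min\{r,K\}$ gives $R_{\mathcal S}\le R+\varepsilon$ with $|\mathcal S|\le\sum_{j=1}^k\binom Kj\le K^r$.

Otherwise $r=q$. Take a score that attains (1), and define

$$g_d(y)=\max_vf_d(v,y),\qquad c_d(v,y)=g_d(y)-f_d(v,y)\ge0,\qquad\bar\theta=\theta+\sum_dg_d .\tag{10}$$

Then $\bar\theta(y)=F(\{y\})\le1$ and $F(\mathcal C)=\bar\theta(\mathcal C)-\sum_d\psi_d(\mathcal C)$, with $\psi_d$ as in Lemma 4. Apply that lemma with

$$k=\lceil2/\varepsilon\rceil,\qquad\eta=\varepsilon/2,\qquad\mathbf r_d=(g_d(1),\dots,g_d(K),\alpha_d).$$

The score $s'=\theta+\sum_dt_df_d$ has the same value $1-R$ and the same function $\bar\theta$. For $1\le|\mathcal C|\le k$,

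$$\max_xs'(x,\mathcal C)=\bar\theta(\mathcal C)-\sum_dt_d\psi_d(\mathcal C)\le(1-\eta)F(\mathcal C)+\eta\,\bar\theta(\mathcal C)\le1+\eta|\mathcal C|.$$

Thus $s'-\eta$ is $k$-feasible and has value $1-R-\eta$. It depends on a set $\mathcal S$ of at most $4\Gamma_kK^q/\varepsilon^2$ attributes. By Lemma 1, $R_{\mathcal S}\le R+\eta+1/k\le R+\varepsilon$. ∎

## E Proof of Theorem 4

The components of $\Phi$ lie in $[0,1]$. As in [1], Hoeffding's inequality and the union bound give $\|\boldsymbol\tau_n-\boldsymbol\tau_\infty\|_\infty\le\lambda/\sqrt n$ with probability at least $1-\delta$. On this event $\mathrm p^*\in\mathcal U^{\mathbf a_n,\mathbf b_n}$, which proves the first inequality.

By the definition of $N$ and (2), some feasible score $s$ uses a set $\mathcal S$ of at most $N(K,q,\varepsilon)$ attributes and satisfies $\mathbb E_{\mathrm p^*}\{s\}\ge1-R^{\boldsymbol\tau_\infty}-\varepsilon$. Write it as $s=\bar\theta-\sum_{d\in\mathcal S}c_d$ using (10), and set

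$$s'=\bar\theta_+-\sum_{d\in\mathcal S}\min\{c_d,1\}.$$

Then $s'\ge s$. Since $\bar\theta\le1$, at any point where $s'>0$ we have $\bar\theta>0$ and every $c_d<1$, so $s'=s$ there. Hence $s'$ is feasible.

Expand $s'=\Phi^{\mathrm T}\boldsymbol\mu$. For each label, there are at most $(q-1)|\mathcal S|$ nonzero threshold coefficients. Each is a difference between values of $\min\{c_d,1\}$ on adjacent cells, so it has absolute value at most $1$. The coefficient of the label indicator has absolute value at most $1+|\mathcal S|$. Therefore $\|\boldsymbol\mu\|_1\le K(1+q|\mathcal S|)$.

Applying (1) to the estimates $\mathbf a_n,\mathbf b_n$ gives

$$1-R^{\mathbf a_n,\mathbf b_n}\ge\boldsymbol\tau_n^{\mathrm T}\boldsymbol\mu-\frac{\lambda\|\boldsymbol\mu\|_1}{\sqrt n}\ge\boldsymbol\tau_\infty^{\mathrm T}\boldsymbol\mu-\frac{2\lambda\|\boldsymbol\mu\|_1}{\sqrt n}\ge1-R^{\boldsymbol\tau_\infty}-\varepsilon-\frac{2\lambda K(1+q|\mathcal S|)}{\sqrt n},$$

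which proves the second inequality. ∎
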